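\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb}
\usepackage{mathtools}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}

\title{\LARGE \bf
Strategic Storage under Nodal Pricing in Distribution Networks: a Universal Price-of-Anarchy Bound
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We bound the welfare lost to market power when storage owners respond to real-time nodal prices, a question left open by Brock, Li, Lavaei, and Sojoudi. If losses are valued at a fixed rate and the batteries start half full, the equilibrium earns at least a universal fraction of the welfare available to a central operator. The fraction does not depend on the network, the number of batteries, their power and energy ratings, the discount factor, or the law of the wholesale price. Voltage penalties, varying loss prices, and other initial charges enter through two explicit factors. The proof rests on a redispatch theorem, which removes excess cross-charging from any dispatch of a networked fleet by causal linear filtering. The universal fraction we obtain is small, but for a single technology on a radial network we prove the sharp value $2/3$. No universal bound holds for general flexible devices, electric vehicles, or pure voltage pricing.
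\end{abstract}

\section{INTRODUCTION} \label{sec:intro}
\subsection{Market Power in Distribution Networks}
Distribution locational marginal prices can coordinate distributed energy resources (DERs), but the operator who computes them needs a model of every device \cite{bai}. Brock, Li, Lavaei, and Sojoudi \cite{brock} proposed an alternative that uses only the meters: in each period, every prosumer pays the realized marginal cost at their bus. Prosumers can then move their own prices. In \cite{brock} the market is shown to be a Markov potential game, and the effect of this market power is found to be negligible on one test feeder with batteries. A rigorous bound on the \textit{price of anarchy}, the ratio of optimal to equilibrium welfare, is posed as an open problem.

Existing bounds for storage concern a single bus. With one good and a linear price, Cournot competition retains $2/3$ of the optimal welfare \cite{johari}. Competition between stores is modeled in \cite{cruise} and simulated in \cite{brock2}. For $n$ identical batteries, the worst-case price of anarchy is $1+1/(n(n+2))$ \cite{anunrojwong,jiang}, and \cite[Thm.~F.1]{anunrojwong} treats batteries that differ in one capacity parameter. On networks, spectral bounds are known for a static voltage control game \cite{liu}. To our knowledge, no bound independent of the fleet is known when prices are random and the batteries have different durations, even at one bus.

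The obstacle is \textit{cross-charging} \cite{zachary}. A central operator can move energy between neighboring batteries almost for free, for example to prepare a fast battery for a possible price spike. Strategic neighbors largely forgo such trades, since each anticipates a price impact along the whole path to the substation. Batteries can therefore be complements, and markets of complementary devices can lose nearly all of their value.

We prove that this collapse never happens for batteries under loss pricing. The price of anarchy is bounded by a constant on every network, for every fleet and price process (Theorem~\ref{thm:main}). The main step shows that a central operator needs only a limited amount of cross-charging (Theorem~\ref{thm:redispatch}). We then treat inelastic demand and derive small explicit constants for radial networks. Finally, we compute the exact worst case for general DERs and give examples that mark the limits of the main theorem.

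\subsection{Notation}
Inequalities, products, quotients, and absolute values of vectors are entrywise. The \textit{mass} of a vector $f\geq0$ is $|f|_1=\one^Tf$. Fix a discount factor $\gamma\in(0,1)$ and a filtration $(\mathcal{F}_t)_{t\geq0}$. $\HH$ is the Hilbert space of real adapted processes with inner product $\langle f,g\rangle=\mathbb{E}\sum_t\gamma^tf^tg^t$. For vector processes and a matrix process $L$, we write $\langle x,y\rangle_L=\mathbb{E}\sum_t\gamma^t(x^t)^TL^ty^t$ and $\|x\|_L^2=\langle x,x\rangle_L$. The partial sums of $f$ are $(\Sigma f)^t=f^0+\dots+f^t$. A process $f$ has \textit{ratings} $(b,e)$ if $|f^t|\leq b$ and $|(\Sigma f)^t|\leq e$ almost surely for all $t$.

\subsection{Resistor Network Preliminaries} \label{sec:green}
Consider a connected network of positive resistances, with a root and with $n$ prosumers at non-root buses. Several prosumers may share a bus. Let $R_{ij}$ be the potential drop from the root to prosumer $i$ when prosumer $j$ draws a unit current. On a radial network, this is the resistance of the common part of their paths to the root. Let $R^{\rm d}$ be the diagonal part of $R$.

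\begin{definition}[Green Matrix] \label{def:green}
A symmetric positive semidefinite matrix $R$ is a Green matrix if its entries are nonnegative, its diagonal is positive, and $(I+R\diag(c))^{-1}\one\geq0$ for all $c\geq0$.
\end{definition}

Every network, radial or meshed, gives a Green matrix. Indeed, the last vector lists the potentials when the root is held at $1$ and each prosumer $i$ is grounded through a conductance $c_i$. It is nonnegative by the maximum principle.

\section{MODEL} \label{sec:model}
\subsection{Grid Model}
Prosumer $i$ consumes real and reactive power $x_i=(p_i,q_i)$. The operator's cost in period $t$ is
\begin{equation} \label{eq:cost}
C^t(x^t)=\lambda^t\one^Tp^t+(x^t)^TL^tx^t,
\end{equation}
where the wholesale price $\lambda\in\HH$ is arbitrary and $L^t$ is symmetric and adapted. Let $x^TL_0x=p^TRp+q^TRq$ be the usual quadratic approximation of the losses. We assume that, for some $\Lambda\geq1$,
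\begin{equation} \label{eq:Lambda}
L_0\preceq L^t\preceq\Lambda L_0.
\end{equation}
If losses are valued at a fixed rate, the rate can be absorbed into the resistances and $\Lambda=1$. A single bus then gives the Cournot storage market with a linear price.

The cost in \cite{brock} values losses at $\lambda^t$ and adds squared voltage deviations with weight $w$. Suppose that $w<1$ and $0<\underline\lambda\leq\lambda^t\leq\overline\lambda$. After rescaling, that cost satisfies \eqref{eq:cost} and \eqref{eq:Lambda} with
\[
\Lambda=\big(\overline\lambda+\nu w/(1-w)\big)/\underline\lambda,
\]
where $\nu$ is the largest ratio of total squared voltage deviation to losses on the given network.

\subsection{Prosumer Model}
The filtration records the public information, including the wholesale price. As in \cite{brock}, prosumers do not observe their neighbors' states or loads, so a policy can be identified with the process $x_i\in\HH^2$ that it generates. Unlike \cite{brock}, we allow all such policies rather than a parametric family.

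The devices of prosumer $i$ are described by an expected discounted utility $u_i:\HH^2\to[-\infty,\infty)$, equal to $-\infty$ on infeasible processes. We assume that $u_i$ is concave and upper semicontinuous, that its domain is bounded, and that $u_i(0)=0$. Inelastic demand is added in Corollary~\ref{cor:demand}.

\begin{definition}[Battery]
A battery with inverter capacity $b_i>0$, energy capacity $\bar d_i>0$, and initial charge $d_i^0$ has $u_i=0$ on the processes satisfying
\[
(p_i^t)^2+(q_i^t)^2\leq b_i^2,\qquad 0\leq d_i^0+(\Sigma p_i)^t\leq\bar d_i
\]
for all $t$, and $u_i=-\infty$ elsewhere. Its \textit{duration} is $\tau_i=\bar d_i/b_i$ and its \textit{margin} is $\min(d_i^0,\bar d_i-d_i^0)/\bar d_i$.
\end{definition}

This is the device used in the experiment of \cite{brock}.

\subsection{Pricing Mechanism}
In each period, prosumer $i$ pays $(x_i^t)^T\nabla_{x_i}C^t(x^t)$. An \textit{equilibrium} is a profile in which each prosumer maximizes utility minus expected discounted payments, given the other policies. The welfare of a dispatch $x$, relative to idling, is
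\[
W(x)=U(x)-\|x\|_L^2,\quad U(x)=\sum_i\big(u_i(x_i)-\langle\lambda,p_i\rangle\big).
\]
A central operator who knows and controls every device attains $W^*=\sup W$. Let $D^t$ be the block diagonal part of $L^t$, with one $2\times2$ block per prosumer.

\section{PRICE OF ANARCHY} \label{sec:poa}
We begin with the main result.

\begin{theorem} \label{thm:main}
There is an absolute constant $K$ with the following property. Suppose that every prosumer owns a battery with margin at least $\theta>0$. Then, on every network and for every price process, the equilibrium $x$ satisfies
\[
W^*\leq K\left(\Lambda+\frac1\theta\right)W(x).
\]
The same bound holds with $\theta=1/4$ if the initial charges are uniformly distributed, privately known, and independent of each other and of the public information.
\end{theorem}

\begin{proof}
See appendix.
\end{proof}

Section~\ref{sec:charge} gives a lower bound of $1/\theta$. For $\Lambda=1$, the worst-case price of anarchy is therefore of order exactly $1/\theta$. Our proof gives $K=2\cdot10^6$, which we have not tried to optimize.

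The game enters the proof only through the following consequence of the potential found in \cite[Cor.~1]{brock}.

\begin{lemma} \label{lem:compare}
There is a unique equilibrium $x$, and every feasible dispatch $y$ satisfies
\begin{equation} \label{eq:compare}
W(y)-W(x)\leq2\langle x,y-x\rangle_D-\|y-x\|_L^2\leq\tfrac12\|y\|_D^2.
\end{equation}
\end{lemma}

\begin{proof}
The payoff of prosumer $i$ differs from $\Phi(x)=W(x)-\|x\|_D^2$ by a term that does not involve $x_i$. The prosumers' first-order conditions are thus jointly equivalent to
\begin{equation} \label{eq:vi}
U(y)-U(x)\leq2\langle x,y-x\rangle_{L+D}\quad\text{for all }y.
\end{equation}
This characterizes the unique maximizer of the strongly concave function $\Phi$. Subtracting $\|y\|_L^2-\|x\|_L^2$ gives the first inequality in \eqref{eq:compare}. The second follows from $\|y-2x\|_D^2\geq0$.
\end{proof}

The proof uses only convexity, so it remains valid if prosumers also hold private information.

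Lemma~\ref{lem:compare} cannot usefully be applied to an optimal dispatch. Opposite flows of neighbors cancel in $\|y\|_L$ but not in $\|y\|_D$, so the ratio of these norms can be arbitrarily large. The next theorem supplies a better comparison dispatch. It involves neither prices nor incentives and may be of independent use.

\begin{theorem} \label{thm:redispatch}
Let $R$ be a Green matrix, let $b,\bar d>0$, and let $K=2\cdot10^6$. There is a causal, linear, time-invariant map $p\mapsto m$, depending only on $(R,b,\bar d)$, such that whenever each $p_i$ has ratings $(b_i,\bar d_i)$:
\begin{enumerate}
\item The substation power is unchanged: $\one^Tm=\one^Tp$.
\item Each $m_i$ has ratings $(Kb_i,K\bar d_i)$.
\item $\|m\|_R^2+\|m\|_{R^{\rm d}}^2\leq K\|p\|_R^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
See appendix.
\end{proof}

It is not hard to remove cross-charging at one time scale. Doing so separately at every scale, however, overloads a battery by a factor equal to the number of scales. Our proof instead peels the fleet into layers, where layer $j$ can be reached through an effective resistance of order $8^j$. Each layer receives one scalar signal and divides it among its members with a filter bank of its own. The scales of the filter bank are chosen as in the $K$-divisibility theorem of interpolation theory \cite{brudnyi}. The difficulty is that a layer which consumes a battery for its energy may also consume power that a later layer needs, or the reverse. We therefore order each candidate group by duration and consume only its middle third. At any time scale, one of the outer thirds can replace what was taken.

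Because Theorem~\ref{thm:redispatch} holds for all Green matrices, it also covers demand that rises and falls with the price.

\begin{corollary} \label{cor:demand}
Let $L^t=L_0$. Suppose that each prosumer has a battery with margin at least $\theta$ and an inelastic demand $\bar x_i\in\HH^2$. Let $G(y)$ be the cost saved by a battery dispatch $y$ relative to idling, and let $G^*=\sup G$. For every vector $\beta\geq0$, the equilibrium saves at least
\[
\frac{\theta}{3K}\,G^*-\|\bar x-(\beta\lambda,0)\|_L^2-\|\bar x\|_D^2.
\]
\end{corollary}

\begin{proof}
See appendix.
\end{proof}

The last term contains no products of different prosumers' loads. For $n$ equal loads at one bus, it is $1/n$ of the losses under idling.

On radial networks, a different argument gives constants of practical size. Say that the prosumers use a \textit{single technology} if $u_i=k_iu(\cdot/k_i)$ for some utility $u$ and sizes $k_i>0$. The technology can be any convex device, and may involve degradation costs or comfort preferences.

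\begin{theorem} \label{thm:single}
If the network is radial and the prosumers use a single technology, then $W^*\leq\frac32\Lambda W(x)$. For $\Lambda=1$, the constant $3/2$ cannot be improved.
\end{theorem}

\begin{proof}
See appendix.
\end{proof}

\begin{corollary} \label{cor:log}
On a radial network of batteries with margins at least $\theta$, let $\Gamma=\max_i\tau_i/\min_i\tau_i$. Then
\[
W^*\leq\frac{3\Lambda}{\theta}\,(1+\log_3\Gamma)\,W(x).
\]
\end{corollary}

\begin{proof}
See appendix.
\end{proof}

\section{EXAMPLES} \label{sec:examples}
We now examine the hypotheses of Theorem~\ref{thm:main}. Taking $y=0$ in \eqref{eq:vi} shows that the equilibrium satisfies
\begin{equation} \label{eq:zero}
2\|x\|_L^2+2\|x\|_D^2\leq U(x).
\end{equation}
We will also use $W\leq U$.

\subsection{General DERs}
For unrestricted devices, the worst case on each network has a closed form. Related spectral formulas appear in \cite{liu,chen}.

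\begin{theorem} \label{thm:spectral}
If $L^t\succeq\kappa D^t$ for all $t$, with $\kappa>0$, then $W(x)\geq(1-(1+\kappa)^{-2})W^*$. If $L$ is constant and $\kappa$ is the largest such number, equality holds for some devices and prices with $W^*>0$.
\end{theorem}

\begin{proof}
By \eqref{eq:compare}, $W^*-W(x)\leq\|x\|_D^2/\kappa$. By \eqref{eq:zero}, $W(x)\geq(2+\kappa)\|x\|_D^2$. These give the bound. For equality, take $e\neq0$ with $Le=\kappa De$ and set $\lambda=0$. Let prosumer $i$ act only in period $0$, on the segment from $0$ to $e_i$, with utility $2x_i^T(Le)_i$. Then $W(y)=\|e\|_L^2-\|y-e\|_L^2$, and the equilibrium is $\kappa e/(1+\kappa)$.
\end{proof}

Take $L=L_0$ on a line of $n$ buses with equal resistances and one prosumer per bus. A trade between the last two prosumers shows that $\kappa\leq1/(2n-1)$, so the worst-case price of anarchy is at least $n$.

\subsection{Electric Vehicles}
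Take one bus, with $R=\one\one^T$ and $L=L_0$. Vehicle $i\in\{1,\dots,n\}$ has zero utility and is connected only in periods $i-1$ and $i$. It may buy $s_i\in[0,1]$ in the first period and must return it in the second. Let $\gamma^t\lambda^t=4t/n$ for $t\leq n$ and $\lambda^t=0$ afterwards. Then $U=4\bar s$, where $\bar s$ is the mean of the $s_i$. Relaying one unit through all the vehicles gives $W^*\geq2$. By \eqref{eq:zero}, the equilibrium has $4\gamma^nn\bar s^2\leq4\bar s$. The price of anarchy is thus at least $\gamma^nn/2$, which tends to $n/2$ as $\gamma\to1$.

\subsection{Initial Charge} \label{sec:charge}
On the same bus, let battery 1 have $b_1=\bar d_1=1$ and $d_1^0=\theta\leq1/2$. Let battery 2 have $b_2=1/N$, $\bar d_2=2$, and $d_2^0=1$. The price is zero except in period $N$, when it equals $\epsilon^{-1/2}$ with probability $\epsilon$. Nothing is revealed earlier. The operator fills battery 1 from battery 2 at no cost, so $W^*\geq\gamma^N(\sqrt\epsilon-\epsilon)$. Since $U\leq2\sqrt\epsilon$, \eqref{eq:zero} forces the equilibrium trades before period $N$ to vanish as $\epsilon\to0$. Hence
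\[
W(x)\leq\gamma^N\sqrt\epsilon\,(\theta+1/N+o(1)),
\]
and the worst-case price of anarchy is at least $1/\theta$. In particular, the bound $3/2$ fails for half-full batteries of different durations.

\subsection{Voltage Pricing}
Join bus 1 to the root, and buses $2,\dots,n$ to bus 1, by lines of unit resistance and zero reactance. Place a large half-full battery at each bus. The voltage deviations are $v=-Rp$. Let the network cost be $\sum_iv_i^2$ plus $\epsilon$ times the losses, and let $\lambda^0=2$ and $\lambda^t=0$ afterwards. In terms of the period-0 variables, $U=2v_1$. Choosing $v=(1,0,\dots,0)$ gives $W^*\geq1-o(1)$ as $\epsilon\to0$. Since $nv_1=-p_1+\sum_{i>1}v_i$, the Cauchy--Schwarz inequality and \eqref{eq:zero} give
\[
nv_1^2\leq p_1^2+\sum_{i>1}v_i^2\leq v_1
\]
at equilibrium. Thus $W(x)\leq2/n$, so some dependence on $\Lambda$ is necessary.

\section{CONCLUSION}
Under real-time marginal loss pricing, strategic batteries retain a constant fraction of the optimal welfare on every network and under arbitrary price uncertainty. The guarantee fails for devices with limited availability and for prices dominated by the voltage term. The best value of $K$ remains open, as do the optimal dependence on $\Lambda$ and the extension of Theorem~\ref{thm:main} to batteries with conversion losses.

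\begin{appendix}

\subsection{Additional Notation}
$S$ is the delay: $(Sf)^t=f^{t-1}$ and $(Sf)^0=0$. For $\sigma\geq1$, the exponential moving average at scale $\sigma$ is
\[
M_\sigma=\frac1\sigma\sum_{k\geq0}\Big(1-\frac1\sigma\Big)^kS^k=\big(I+(\sigma-1)(I-S)\big)^{-1}.
\]
Thus $M_1=I$, and we set $M_\infty=0$. Since $\Sigma(I-S)=I$,
\begin{equation} \label{eq:identities}
\Sigma(I-M_\sigma)=(\sigma-1)M_\sigma,\quad\sigma M_\sigma=\Sigma-SM_\sigma\Sigma.
\end{equation}
For a bounded process $f$, let $\hat f(z)=\sum_tf^tz^t$. By Parseval's identity, $\|f\|^2$ is the expected mean of $|\hat f(z)|^2$ on the circle $|z|=\sqrt\gamma$. The transfer function of a filter $\Delta$ is written $\Delta(z)$.

The power that battery $i$ can sustain for $\sigma$ periods is
\[
a_i(\sigma)=\min(b_i,\bar d_i/\sigma).
\]
Let $\bar\tau=\max(1,\tau_1,\dots,\tau_n)$. A \textit{profile} is a nonincreasing function $A:[1,\infty)\to[0,\infty)$ such that $\sigma A(\sigma)$ is nondecreasing, and is constant for $\sigma\geq\bar\tau$. Profiles are continuous, and nonnegative combinations of the $a_i$ are profiles. A process $f$ \textit{obeys} a function $A$ if $|(M_\sigma f)^t|\leq A(\sigma)$ almost surely for all $t$ and $\sigma\geq1$. Two facts follow from \eqref{eq:identities}.
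\begin{itemize}
\item[(F1)] If $f$ has ratings $(b,e)$, it obeys $2\min(b,e/\sigma)$.
\item[(F2)] If $f$ obeys a profile $B$ and $\sigma<\sigma'$, then $(M_\sigma-M_{\sigma'})f$ has ratings $(2B(\sigma),2\sigma'B(\sigma'))$.
\end{itemize}
By taking limits, (F2) also holds for $\sigma'=\infty$, with $\bar\tau B(\bar\tau)$ in place of $\sigma'B(\sigma')$.

\subsection{Omitted Proofs}

\subsubsection{Proof of Theorem \ref{thm:redispatch}}
We use three lemmas. The first builds a filter bank for a given profile.

\begin{lemma} \label{lem:scales}
Let $A$ be a positive profile. There are scales $1=\sigma_0<\dots<\sigma_N$ and, for each $g\leq N$, a causal filter $\Delta_g$, a test scale $\sigma'_g$, and an index $c(g)\in\{g,g+1\}$ with $c(g)\leq N$, such that:
\begin{itemize}
\item[(a)] For $g<N$, $A(\sigma_{g+1})\leq A(\sigma_g)/4$ and $\sigma_{g+1}A(\sigma_{g+1})\geq4\sigma_gA(\sigma_g)$.
\item[(b)] $\sum_gA(\sigma_g)\min(1,\sigma_g/\sigma)\leq\frac83A(\sigma)$ for all $\sigma$.
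\item[(c)] $\sum_g\Delta_g=I$, and $\sum_g|\Delta_g(z)|\leq2$ for $|z|<1$.
\item[(d)] If $f$ obeys a profile $B$ with $B(\sigma'_g)\leq A(\sigma'_g)$, then $\Delta_gf$ has ratings $8A(\sigma_{c(g)})\cdot(1,\sigma_{c(g)})$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\sigma_{g+1}$ be the least scale satisfying (a), and stop when there is none. The process stops because $\sigma A(\sigma)$ is bounded. For (b), the terms with $\sigma_g\leq\sigma$ and those with $\sigma_g>\sigma$ are each dominated by a geometric series with sum $\frac43A(\sigma)$.

Put $\sigma_{N+1}=\infty$ and $\Delta_g=M_{\sigma_g}-M_{\sigma_{g+1}}$. Let $\omega=1-z$, which has positive real part. Since $M_\sigma(z)=1/(1+(\sigma-1)\omega)$,
\[
\sum_g|\Delta_g(z)|\leq\int_0^\infty\frac{|\omega|\,du}{|1+u\omega|^2}\leq\int_0^\infty\frac{du}{1+u^2}<2.
\]
This proves (c).

For (d), first let $g<N$. By continuity, one of the inequalities in (a) is an equality. If it is the first, set $\sigma'_g=\sigma_g$ and $c(g)=g+1$. Then
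\[
B(\sigma_{g+1})\leq B(\sigma_g)\leq4A(\sigma_{g+1}).
\]
Otherwise, set $\sigma'_g=\sigma_{g+1}$ and $c(g)=g$. Then
\[
\sigma_gB(\sigma_g)\leq\sigma_{g+1}B(\sigma_{g+1})\leq4\sigma_gA(\sigma_g).
\]
In both cases (F2) gives (d). Finally, $A(\sigma)\to0$, so the process can stop only if $\bar\tau A(\bar\tau)<4\sigma_NA(\sigma_N)$. The second argument then applies with $\sigma'_N=\bar\tau$ and $c(N)=N$.
\end{proof}

The second lemma is static. For capacities $a\geq0$ and $\rho>0$, define the power reachable through effective resistance $\rho$ as
\[
F(a,\rho)=\max\{|f|_1:0\leq f\leq a,\ Rf\leq\rho|f|_1\one\}.
\]
$F$ is nondecreasing in both arguments and positively homogeneous in $a$.

\begin{lemma} \label{lem:static}
There is a vector $\zeta^0\geq0$ with $R\zeta^0=\one$. Moreover, for all $a>0$ and $\rho>0$, there is $\zeta\geq0$ with
\begin{equation} \label{eq:zeta}
|\zeta|_1\leq1/\rho,\quad R\zeta\leq\one,\quad a^T(\one-R\zeta)\leq F(a,\rho).
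\end{equation}
\end{lemma}

\begin{proof}
For $\alpha>0$, let $\psi=(I+R\diag(a/\alpha))^{-1}\one$ and $\zeta=a\psi/\alpha$. Both are nonnegative by Definition~\ref{def:green}, and $R\zeta=\one-\psi$. Hence $\psi\leq\one$ and $\zeta_i\leq1/R_{ii}$. As $\alpha\to0$, we have $a^T\psi=\alpha|\zeta|_1\to0$, so every limit point of $\zeta$ satisfies $R\zeta=\one$. This gives $\zeta^0$. It also gives \eqref{eq:zeta} if $|\zeta|_1<1/\rho$ for all $\alpha$.

Otherwise, since $\zeta\to0$ as $\alpha\to\infty$, some $\alpha$ has $|\zeta|_1=1/\rho$. Then $f=a\psi$ satisfies $f\leq a$ and $Rf\leq\alpha\one=\rho|f|_1\one$. Therefore $a^T\psi=|f|_1\leq F(a,\rho)$.
\end{proof}

The third lemma peels the fleet. Let $\rho_j=8^j/|\zeta^0|_1$ for $j\geq0$. The vector $s^j$ will list the fraction of each battery that remains before layer $j$ is formed, and $\xi^j$ the fraction that this layer consumes.

\begin{lemma} \label{lem:layers}
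There are vectors $s^0=\one$ and $s^{j+1}=s^j-\xi^j$, with $0\leq\xi^j\leq s^j/2$, such that the following holds. The functions
\[
A_j(\sigma)=F(s^ja(\sigma),\rho_j)
\]
are positive profiles with $A_j\leq2A_{j+1}$. If $\sigma_{jg}$ are the scales of $A_j$ from Lemma~\ref{lem:scales}, there are probability vectors $\mu^{jg}$ such that
\begin{gather}
R\mu^{jg}\leq\tfrac92\rho_j\one,\qquad\sum_g\frac{A_j(\sigma_{jg})\,\mu^{jg}}{a(\sigma_{jg})}\leq54\,\xi^j. \label{eq:supply}
\end{gather}
Moreover, for every $\sigma\geq1$,
\begin{equation} \label{eq:replace}
\begin{aligned}
|\xi^ja(\sigma)|_1&\leq A_{j+1}(\sigma),\\
R(\xi^ja(\sigma))&\leq\rho_{j+1}A_{j+1}(\sigma)\one.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $s^j>0$ has been defined. Monotonicity and homogeneity of $F$ show that $A_j$ is a profile. It is positive because small multiples of $\zeta^0$ are admissible. The same properties give $A_j\leq2A_{j+1}$ once $s^{j+1}\geq s^j/2$. We write $s$, $A$, and $\sigma_g$ for $s^j$, $A_j$, and $\sigma_{jg}$. Let $f^g$ attain the maximum defining $A(\sigma_g)$.

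\textit{Removing overlaps.} Obtain $\tilde f^g$ from $f^g$ by setting entry $i$ to zero whenever
\[
\sum_{h<g}\sigma_hf_i^h>2s_i\bar d_i\quad\text{or}\quad\sum_{h>g}f_i^h>2s_ib_i.
\]
In the first case, $f_i^g\leq s_i\bar d_i/\sigma_g<\sum_{h<g}\sigma_hf_i^h/(2\sigma_g)$. By Lemma~\ref{lem:scales}(a), these entries have total mass at most $A(\sigma_g)/6$. In the second case, $f_i^g\leq s_ib_i<\sum_{h>g}f_i^h/2$, and the same bound holds. Hence $|\tilde f^g|_1\geq\frac23A(\sigma_g)$.

Considering the last $g$ at which entry $i$ survives gives $\sum_g\sigma_g\tilde f_i^g\leq3s_i\bar d_i$. Considering the first gives $\sum_g\tilde f_i^g\leq3s_ib_i$. Since $1/a_i(\sigma)\leq1/b_i+\sigma/\bar d_i$,
\begin{equation} \label{eq:overlap}
\sum_g\tilde f^g/a(\sigma_g)\leq6s.
\end{equation}

\textit{Taking the middle third.} Order the batteries by duration. Cut $\tilde f^g$ into three consecutive nonnegative parts of equal mass $\ell_g\geq\frac29A(\sigma_g)$, splitting the entries at the cuts if necessary. Each part $f$ satisfies
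\begin{equation} \label{eq:third}
Rf\leq Rf^g\leq\rho_jA(\sigma_g)\one\leq\tfrac92\rho_j\ell_g\one.
\end{equation}
Let $f^g_{\rm mid}$ be the middle part, and define
\[
\mu^{jg}=f^g_{\rm mid}/\ell_g,\qquad\xi^j=\frac1{12}\sum_gf^g_{\rm mid}/a(\sigma_g).
\]
Then \eqref{eq:supply} holds, and $\xi^j\leq s/2$ by \eqref{eq:overlap}.

\textit{Replacing what was taken.} Fix $\sigma$. The ratio
\[
\frac{a_i(\sigma)}{a_i(\sigma_g)}=\frac{\max(\tau_i,\sigma_g)}{\max(\tau_i,\sigma)}
\]
is a monotone function of $\tau_i$. Let $\beta_g$ be its maximum on the support of $f^g_{\rm mid}$. Then the ratio is at least $\beta_g$ on the support of one of the outer parts, which we call $f^g_{\rm out}$. Set
\[
f_{\rm mid}=\frac1{12}\sum_g\beta_gf^g_{\rm mid},\qquad f_{\rm out}=\frac1{12}\sum_g\beta_gf^g_{\rm out}.
\]
These vectors have the same mass $\ell$. By \eqref{eq:third}, both $Rf_{\rm mid}$ and $Rf_{\rm out}$ are at most $\rho_{j+1}\ell\one$. By \eqref{eq:overlap},
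\[
f_{\rm out}\leq\frac{a(\sigma)}{12}\sum_g\frac{\tilde f^g}{a(\sigma_g)}\leq\frac{s\,a(\sigma)}2\leq s^{j+1}a(\sigma).
\]
Thus $f_{\rm out}$ is admissible in the definition of $A_{j+1}(\sigma)$, so $\ell\leq A_{j+1}(\sigma)$. Since $\xi^ja(\sigma)\leq f_{\rm mid}$, \eqref{eq:replace} follows.
\end{proof}

We now prove Theorem~\ref{thm:redispatch}. Let $\Delta_{jg}$, $\sigma'_{jg}$, and $c(g)$ be given by Lemma~\ref{lem:scales} for $A_j$; the dependence of $c$ on $j$ is left implicit. Let $\zeta^{jg}$ satisfy \eqref{eq:zeta} with $a=s^ja(\sigma'_{jg})$ and $\rho=\rho_j$. For $j=0$ we can and do take $\zeta^{0g}=\zeta^0$. Define the scalar processes
\[
V_j=\sum_g\Delta_{jg}\big((R\zeta^{jg})^Tp\big),\qquad Z_j=V_{j-1}-V_j,
\]
and the new dispatch
\begin{equation} \label{eq:m}
m=\sum_{j\geq1}\sum_g\mu^{j,c(g)}\,\Delta_{jg}Z_j.
\end{equation}
This map is causal, linear, and time-invariant. Notice that $V_0=\one^Tp$.

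\textit{Step 1: $Z_j$ obeys $1300A_j$.} Let
\[
X_j=V_j-(s^j)^Tp=\sum_g\Delta_{jg}\big((R\zeta^{jg}-s^j)^Tp\big).
\]
Fix $g$, and write $v=R\zeta^{jg}\in[0,1]^n$. By (F1), the process $(v-s^j)^Tp$ obeys the profile $B=2|v-s^j|^Ta$. We have
\[
|v-s^j|\leq s^j(\one-v)+(\one-s^j)v,\qquad\one-s^j=\sum_{l<j}\xi^l.
\]
At the test scale $\sigma'_{jg}$, it follows from \eqref{eq:zeta}, \eqref{eq:replace}, and $A_{l+1}\leq2^{j-l-1}A_j$ that
\begin{align*}
B/2&\leq(s^ja)^T(\one-v)+\sum_{l<j}(\zeta^{jg})^TR(\xi^la)\\
&\leq A_j+\sum_{l<j}8^{l+1-j}A_{l+1}\leq\tfrac73A_j.
\end{align*}
Thus $B\leq5A_j$ at that scale. By Lemma~\ref{lem:scales}(d) and (F1), term $g$ of $X_j$ obeys $80A_j(\sigma_{j,c(g)})\min(1,\sigma_{j,c(g)}/\sigma)$. Each value of $c(g)$ occurs at most twice, so Lemma~\ref{lem:scales}(b) shows that $X_j$ obeys $430A_j$. Finally,
\[
Z_j=X_{j-1}-X_j+(\xi^{j-1})^Tp.
\]
The last term obeys $2A_j$ by (F1) and \eqref{eq:replace}, and $A_{j-1}\leq2A_j$. This proves the claim.

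\textit{Step 2: ratings.} By Step 1 and Lemma~\ref{lem:scales}(d), $\Delta_{jg}Z_j$ has ratings $10400A_j(\sigma)\cdot(1,\sigma)$, where $\sigma=\sigma_{j,c(g)}$. Also, $(1,\sigma)\leq(b_i,\bar d_i)/a_i(\sigma)$. By \eqref{eq:supply}, the contribution of layer $j$ to $m_i$ therefore has ratings
\[
2\cdot10400\cdot54\,\xi_i^j\,(b_i,\bar d_i)\leq K\xi_i^j\,(b_i,\bar d_i).
\]
Since $\sum_j\xi_i^j\leq1$, the series \eqref{eq:m} converges uniformly and statement 2 holds.

\textit{Step 3: size of the layer signals.} Fix an outcome and a point $z$ with $|z|=\sqrt\gamma$. We have $\hat V_j=\zeta_j^TR\hat p$, where $\zeta_j=\sum_g\Delta_{jg}(z)\zeta^{jg}$. By Lemma~\ref{lem:scales}(c) and \eqref{eq:zeta}, the vector $|\zeta_j|$ has mass at most $2/\rho_j$, and $R|\zeta_j|\leq2\cdot\one$. Using the mass bound for the larger of two indices and the second bound for the smaller,
\[
\sqrt{\rho_j\rho_l}\;|\zeta_j|^TR|\zeta_l|\leq4\cdot8^{-|j-l|/2}.
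\]
Since $\sum_{k\in\mathbb{Z}}8^{-|k|/2}<2.1$, the Gram matrix of the vectors $\sqrt{\rho_j}\zeta_j$ with respect to $R$ has absolute row sums below $9$. Its operator norm is therefore below $9$, and
\begin{equation} \label{eq:bessel}
\sum_{j\geq0}\rho_j|\hat V_j|^2\leq9\,\hat p^*R\hat p,\quad\sum_{j\geq1}\rho_j|\hat Z_j|^2\leq162\,\hat p^*R\hat p.
\end{equation}
In particular, $V_j\to0$ in $\HH$. Hence $\one^Tm=\sum_jZ_j=V_0=\one^Tp$, which is statement 1.

\textit{Step 4: size of the new dispatch.} Entrywise, $|\hat m|\leq\sum_j|\hat Z_j|\mu_j$, where $\mu_j=\sum_g|\Delta_{jg}(z)|\mu^{j,c(g)}$. This vector has mass at most $2$, and $R\mu_j\leq9\rho_j\one$ by \eqref{eq:supply}. Thus
\[
\mu_j^TR\mu_l\leq18\min(\rho_j,\rho_l)=18\sqrt{\rho_j\rho_l}\;8^{-|j-l|/2}.
\]
Bounding row sums again and applying \eqref{eq:bessel},
\[
|\hat m|^TR|\hat m|\leq38\sum_j\rho_j|\hat Z_j|^2\leq6156\,\hat p^*R\hat p.
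\]
Because $R$ has nonnegative entries, the left side dominates both $\hat m^*R\hat m$ and $\hat m^*R^{\rm d}\hat m$. Averaging over $z$ and taking expectations gives statement 3.

\subsubsection{Proof of Theorem \ref{thm:main}}
Let $y=(p,q)$ be feasible. Each $p_i$ has ratings $(b_i,\bar d_i)$, and $W(y)\leq U(y)-\|p\|_R^2$, where $U(y)=-\langle\lambda,\one^Tp\rangle$. Take $m$ from Theorem~\ref{thm:redispatch} and let $1/\delta=K(\Lambda+1/\theta)$. Since $\delta K\leq\theta$, the dispatch $(\delta m,0)$ is feasible. By Lemma~\ref{lem:compare} and \eqref{eq:Lambda},
\begin{align*}
W(x)&\geq\delta U(y)-\delta^2\Lambda\big(\|m\|_R^2+\tfrac12\|m\|_{R^{\rm d}}^2\big)\\
&\geq\delta U(y)-\delta^2\Lambda K\|p\|_R^2\geq\delta W(y).
\end{align*}

Now let the initial charges be independent and uniform, and let the operator know all of them. Average $p$ over the initial charges. The result is publicly adapted, has ratings $(b_i,\bar d_i)$ and the same $U$, and has no larger $R$-norm. Construct $m$ from this average. The margins $\theta_i$ are independent and uniform on $[0,1/2]$, so $4\theta_i$ has mean $1$ and variance $1/3$. Let $m'_i=4\theta_im_i$. Then $(\delta m',0)$ is feasible for $\delta K\leq1/4$, and its $i$th component uses only the information of prosumer $i$. Moreover, $m'$ has the same $U$ as $m$, and
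\[
\|m'\|_R^2+\tfrac12\|m'\|_{R^{\rm d}}^2=\|m\|_R^2+\|m\|_{R^{\rm d}}^2.
\]
The preceding estimate therefore applies with $\theta=1/4$.

\subsubsection{Proof of Corollary \ref{cor:demand}}
Let $e=\bar x-(\beta\lambda,0)$ and $\eta=\one+2R\beta$. For a battery dispatch $y=(p,q)$, put $U_\eta(y)=-\langle\lambda,\eta^Tp\rangle$. Then
\begin{align*}
G(y)&=U_\eta(y)-2\langle e,y\rangle_L-\|y\|_L^2\\
&\leq U_\eta(y)-\tfrac12\|p\|_R^2+2\|e\|_L^2.
\end{align*}
The matrix $\tilde R_{ij}=R_{ij}/(\eta_i\eta_j)$ is a Green matrix. Indeed, if $(I+\tilde R\diag(c))\psi=\one$, then $\phi=\eta\psi$ solves
\[
\phi=\one+R(2\beta-c\phi/\eta^2).
\]
These are the potentials of the network with the root at $1$, current injections $2\beta$, and grounding conductances $c/\eta^2$, so they are nonnegative.

Apply Theorem~\ref{thm:redispatch} to $\tilde R$ and the processes $\eta_ip_i$, and divide the $i$th output by $\eta_i$. The resulting $m$ satisfies statements 2 and 3, and $\eta^Tm=\eta^Tp$. Let $\delta=\theta/(3K)\leq1/(6K)$. The proof of Lemma~\ref{lem:compare} does not use $u_i(0)=0$, so the lemma applies to net loads. The equilibrium therefore saves at least
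\begin{align*}
&G(\delta m,0)-\tfrac12\|\bar x+(\delta m,0)\|_D^2\\
&\geq\delta U_\eta(y)-3\delta^2\|m\|_R^2-\delta^2\|m\|_{R^{\rm d}}^2-\tfrac12\|e\|_L^2-\|\bar x\|_D^2\\
&\geq\delta\big(U_\eta(y)-\tfrac12\|p\|_R^2\big)-\tfrac12\|e\|_L^2-\|\bar x\|_D^2\\
&\geq\delta G(y)-\|e\|_L^2-\|\bar x\|_D^2.
\end{align*}

\subsubsection{Proof of Theorem \ref{thm:single}}
Let $U_0$ and $W_0$ be defined like $U$ and $W$, with utilities $k_iu(\cdot/k_i)$ and cost matrix $L_0$. Assuming only that $u_i\geq k_iu(\cdot/k_i)$, we show that
\begin{equation} \label{eq:imitate}
\sup W_0\leq\tfrac32\Lambda W(x).
\end{equation}
For a single technology $W\leq W_0$, so this gives the upper bound.

For a continuous convex function $g$ on $\HH^2$ and $r>0$, let
\[
g^r(\pi)=\min_\mu\big[g(\mu)+\|\mu-\pi\|^2/(4r)\big],
\]
with minimizer $J_r^g\pi$. It is standard that $J_r^g$ is nonexpansive, and that $g^r$ is convex with Lipschitz gradient $(\pi-J_r^g\pi)/(2r)\in\partial g(J_r^g\pi)$. For convex functions with Lipschitz gradients, write $g\sim h$ if $\langle\nabla g,\nabla h\rangle\geq0$ everywhere. This is the angle condition of Br\'ezis \cite{brezis}, and we reprove the two properties that we need.

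First, if $g,h$ are continuous and convex with $h\circ J_s^g\leq h$, then $g^s\sim h^r$. Indeed, applying $J_s^g$ to the minimizer defining $h^r(\pi)$ gives $h^r(J_s^g\pi)\leq h^r(\pi)$. By convexity,
\[
0\geq\langle\nabla h^r(\pi),J_s^g\pi-\pi\rangle=-2s\langle\nabla h^r(\pi),\nabla g^s(\pi)\rangle.
\]
Second, $g\sim h$ implies $g\sim h^r$. Indeed, $\mu=J_s^g\pi$ satisfies $\pi=\mu+2s\nabla g(\mu)$, so $h(\pi)\geq h(\mu)$ by convexity. Apply the first property and let $s\to0$.

The price-taking profit for utility $k_iu(\cdot/k_i)$ is $h_i=k_ih$, where $h(\pi)=\sup_y[u(y)-\langle\pi,y\rangle]$. Fix $\epsilon>0$. Every $J_\epsilon^{h_i}$ weakly decreases $h$, so the functions $h_i^\epsilon$ are pairwise related. The relation is symmetric and is preserved by sums and by $g\mapsto g^r$. By induction, any two functions built from the $h_i^\epsilon$ by these operations are related.

Working from the leaves, define for each non-root bus $j$
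\[
H_j=\sum_{i\text{ at }j}h_i^\epsilon+\sum_{l:j\to l}H_l^{r_{jl}},
\]
where $r_{jl}$ is the resistance of line $j\to l$. Working from the root, set $\pi_0=(\lambda,0)$ and $\pi_l=J_{r_{jl}}^{H_l}\pi_j$. Let $y_i=-\nabla h_i^\epsilon(\pi_j)$ for $i$ at $j$, and let
\[
Y_l=-\nabla H_l(\pi_l)=-\nabla H_l^{r_{jl}}(\pi_j).
\]
Then
\begin{equation} \label{eq:tree}
Y_j=\sum_{i\text{ at }j}y_i+\sum_{l:j\to l}Y_l,\qquad\pi_l=\pi_j+2r_{jl}Y_l.
\end{equation}
Thus the $Y_j$ are the line flows of $y$ and the $\pi_j$ are its marginal costs. By Fenchel duality, $y_i$ maximizes $k_iu(\cdot/k_i)-\langle\pi_j,\cdot\rangle-\epsilon\|\cdot\|^2$. It follows that $y$ maximizes $W_0(y)-\epsilon\sum_i\|y_i\|^2$.

The summands of $Y_j$ in \eqref{eq:tree} are negative gradients of related functions at the same point, so their inner products are nonnegative. By induction, $\|Y_j\|^2$ is at least the sum of $\|y_i\|^2$ over the prosumers at or below $j$. Multiplying by the line resistances and summing gives $\sum_iR_{ii}\|y_i\|^2\leq\|y\|_{L_0}^2$. Apply Lemma~\ref{lem:compare} to $\delta y$, with $\delta=2/(3\Lambda)$. By concavity,
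\[
W(x)\geq\delta U_0(y)-\tfrac32\Lambda\delta^2\|y\|_{L_0}^2=\delta W_0(y).
\]
Letting $\epsilon\to0$ proves \eqref{eq:imitate}.

For sharpness we adapt the worst case of \cite{johari}. Take one bus with $R=\one\one^T$, $L=L_0$, and $\lambda=0$, and allow only real consumption in period $0$. Let $u$ have domain $[0,1]$, with slope $3$ on $[0,\epsilon]$ and slope $2$ afterwards. One prosumer has size $2/\epsilon$, and $N$ others have size $1/N$. Then $W^*=9/4$. For small $\epsilon$, the first-order conditions show that each small prosumer consumes $1/(2N+4)$ and the large one consumes $(N+3)/(2N+4)$. The equilibrium welfare tends to $3/2+\epsilon$ as $N\to\infty$, so the ratio can be made arbitrarily close to $3/2$.

\subsubsection{Proof of Corollary \ref{cor:log}}
Let $y=(p,q)$ be feasible, and write $W_0(f)=-\langle\lambda,\one^Tf\rangle-\|f\|_R^2$. We will use only real power. Since $|p_i|\leq\bar d_i$, we may replace $b_i$ by $\min(b_i,\bar d_i)$ in this proof. This makes $\tau_i\geq1$ and does not increase $\Gamma$.

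Let $\sigma_k=3^k\min_i\tau_i$ and $N=\max(1,\lceil\log_3\Gamma\rceil)$. Set $f_0=p$, $f_k=M_{\sigma_k}f_{k-1}$ for $0<k<N$, and $f_N=0$. Let $g_k=f_{k-1}-f_k$.

The partial sums of component $i$ of every $f_k$ lie in $[-d_i^0,\bar d_i-d_i^0]$. By \eqref{eq:identities}, this component is bounded by $a_i(\sigma_k)$, and component $i$ of $g_k$ has ratings $a_i(\sigma_k)\cdot(4,\sigma_k)$. For $k=N$ this uses $\sigma_Na_i(\sigma_N)=\bar d_i$. Component $i$ of $\theta g_k/2$ therefore has ratings $a_i(\sigma_k)\cdot(1,\theta\sigma_k)$. Battery $i$ can execute every process with these ratings, and for fixed $k$ the ratings define a single technology. By \eqref{eq:imitate},
\[
W_0(g_k)\leq\frac2\theta W_0(\theta g_k/2)\leq\frac{3\Lambda}\theta W(x).
\]
For $k<N$ we have $g_k=(\sigma_k-1)(I-S)f_k$. Since $S$ is a contraction, $\langle g_k,f_k\rangle_R\geq0$. Hence $\sum_k\|g_k\|_R^2\leq\|p\|_R^2$, and
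\[
W(y)\leq W_0(p)\leq\sum_{k=1}^NW_0(g_k)\leq\frac{3\Lambda N}{\theta}W(x).
\]
Since $N\leq1+\log_3\Gamma$, the proof is complete.

\end{appendix}

\end{document}
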